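# Accelerated and Stochastic Finite-Difference Methods with Optimal Rates under Strongly Quasiconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quasiconvex function under strongly quasiconvex inequality constraints when only function values are available. For smooth functions with nonvanishing gradients, Khachatryan and Lara obtained the rate $O(k^{-1/4})$ for the objective error and for the distance to the feasible set. Under the same hypotheses, and without a Slater point, we give a deterministic finite-difference method whose objective error after $k$ evaluations in $\mathbb R^n$ is $O(n^2/k^2)$, while the distance to the feasible set decays faster than every power of $k$. The objective bound is optimal in $n$ and $k$ for budgets up to order $n^2$, even among randomized methods. In addition, we remove smoothness and the gradient bound, and show that a stochastic two-point scheme still attains the rate $O(\sqrt{n/k})$ with high probability.

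## 1 Introduction

The complexity theory of quasiconvex minimization goes back to Nesterov's normalized subgradient method [17], which needs $O(\varepsilon^{-2})$ steps for Lipschitz functions; see also Kiwiel [11]. Inequality constraints are usually treated by Polyak's switching rule [19], whose quasiconvex versions were studied by Stonyakin et al. [23].

Khachatryan and Lara [10] recently combined the switching rule with random finite differences. They consider a quasiconvex objective and strongly quasiconvex constraints, all with Lipschitz and nonvanishing gradients. Their Theorem 5 states that one of the first $k$ iterates has objective error and distance to the feasible set of order $k^{-1/4}$. They remark that Slater's condition improves the order to $k^{-1/2}$.

Accelerated rates are known in neighboring settings. For convex functional constraints, see Nesterov [18, Section 2.3] and Zhang and Lan [25], and for strongly convex ones, Lin and Deng [13]. Liu and Grimmer [14] accelerate over smooth convex sets by means of gauges centered at given interior points. The closest nonconvex result is Martínez-Rubio's method [15] for quasar-convex functions on an explicitly given convex set; see [9] for the unconstrained case and [7] for zeroth-order methods. Suppose that there are no functional constraints, the domain has diameter $R$, and the gradient is $H$-Lipschitz with norm between $\gamma$ and $L$. The objective of [10] is then $(\gamma/L)$-quasar-convex by [10, Lemma 3], so [15] needs $\widetilde O\big((L/\gamma)\sqrt{HR^2/\varepsilon}\big)$ gradients.

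In the comparison model, Gasnikov et al. [6] and Scheinberg and Xiong [22] obtain $\widetilde O(n/\varepsilon^2)$ bounds for a geometric optimality gap, assuming smoothness or regularity of the level sets. Finally, Zhang et al. [24] and Dorn et al. [5] have proved lower bounds for convex minimization from exact values.

**Contributions.** We improve [10, Theorem 5] in two directions.

The main result, Theorem 2, keeps its hypotheses and replaces $k^{-1/4}$ by $k^{-2}$. The leading term in the number of evaluations is
$$
n\,\ln(2L/\gamma)\,\sqrt{HR^2/\varepsilon},
$$
and the feasibility tolerance enters only through an additive polylogarithmic term. No multiplier or Slater margin appears. Compared with the bound obtained from [15], black-box constraints are allowed, and the factor $L/\gamma$ in the leading term is replaced by its logarithm. A reduction to [5] shows that the dependence on $n$ and $\varepsilon$ is optimal when $n\ge\sqrt{HR^2/\varepsilon}$.

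The second result, Theorem 4, drops differentiability and the lower bound on the gradients. It gives the rate $k^{-1/2}$ with high probability, again without Slater's condition. Both methods return an explicit point.

Section 2 fixes the assumptions. Section 3 solves systems of smooth quasiconvex inequalities at an accelerated rate. Section 4 derives the main theorem and its optimality, and Section 5 treats nonsmooth problems.

## 2 Preliminaries and Basic Definitions

We write $B_\rho(x)$ for the closed Euclidean ball, $\Pi_X$ for the projection onto $X$, and $a^+=\max\{a,0\}$. In the statements and proofs below, $O(\cdot)$ hides absolute constants only.

A function $f$ on a convex set is *strongly quasiconvex* with modulus $\mu>0$ if
$$
f(\lambda y+(1-\lambda)x)\le\max\{f(x),f(y)\}-\tfrac\mu2\lambda(1-\lambda)\|x-y\|^2 \tag{1}
$$
for all $x,y$ in the set and $\lambda\in[0,1]$. It is *quasiconvex* if (1) holds with $\mu=0$. For a differentiable quasiconvex function,
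$$
f(u)\le f(p)\ \Longrightarrow\ \langle\nabla f(p),u-p\rangle\le0. \tag{2}
$$

Let $M\subset\mathbb R^n$ be convex and compact with diameter $R>0$, and let $\Omega=M+B_R(0)$. The problem is
$$
f^*=\min_{x\in Q}f_0(x),\qquad Q=\{x\in M: h(x)\le0\}\ne\emptyset,\qquad h=\max_{1\le i\le m}f_i .
$$
Let $x^*$ be a solution. The hypotheses of [10, Theorem 5] are the following.

- **(A1)** On $\Omega$, the function $f_0$ is quasiconvex, $f_1,\dots,f_m$ are strongly quasiconvex with modulus $\mu$, and all are $L$-Lipschitz.
- **(A2)** The gradients $\nabla f_0,\dots,\nabla f_m$ are $H$-Lipschitz on $\Omega$, with $H>0$.
- **(A3)** $\|\nabla f_i(x)\|\ge\gamma>0$ for all $x\in M$ and $i=0,\dots,m$.

The set $M$ and the constants are known. The *cost* of a method is the largest number of exact evaluations of any one $f_i$. All evaluations will be made in $\Omega$. Computations involving only known data are free.

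Throughout, $0<L\delta\le\varepsilon\le LR$. A point $x\in M$ is an *$(\varepsilon,\delta)$-solution* if
$$
|f_0(x)-f^*|\le\varepsilon\qquad\text{and}\qquad\operatorname{dist}(x,Q)\le\delta .
$$

We need a version of the square-root error bound [10, Lemma 4] that also controls the objective. It will allow us to restart on small balls.

**Lemma 1.** *Assume (A1). If $x\in M$ and $h(x)\le v$ with $v>0$, then some $u\in Q$ satisfies*
$$
\|u-x\|\le\sqrt{8v/\mu},\qquad f_0(u)\le\max\{f_0(x),f^*\}.
$$
*In particular, $x\in M$ is an $(\varepsilon,\delta)$-solution whenever*
$$
f_0(x)\le f^*+\varepsilon\qquad\text{and}\qquad h(x)\le\mu\delta^2/8. \tag{3}
$$

*Proof.* Let $u$ be the point of $[x,x^*]\cap Q$ closest to $x$. Quasiconvexity gives the bound on $f_0(u)$. If $u\ne x$, the midpoint $z$ of $[x,u]$ is infeasible, so (1) gives $0<f_i(z)\le v-\frac\mu8\|x-u\|^2$ for some $i\geq1$. Under (3) we obtain $\|u-x\|\le\delta$ and $f_0(x)\ge f_0(u)-L\delta\ge f^*-\varepsilon$. ∎

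In Sections 3 and 4 we assume (A1)–(A3). Decreasing $\gamma$ and $\mu$ and increasing $L$ if necessary, we suppose there that $\gamma\le HR\le L$ and $\mu\le H$. Put
$$
r=\gamma/H,\qquad \kappa=L/\gamma,\qquad\text{so that}\qquad 1\le R/r\le\kappa .
$$

Let $g_i(x,\zeta)$ be the vector of forward difference quotients of $f_i$ at $x$ along the coordinate axes, with increment $\zeta/\sqrt n$. It costs $n+1$ evaluations, and Taylor's formula gives $\|g_i(x,\zeta)-\nabla f_i(x)\|\le H\zeta$. Hence, if $y\in M$, $w=\|\nabla f_i(y)\|$ and $\|p-y\|+\zeta\le r/8$, then
$$
\|\nabla f_i(p)-\nabla f_i(y)\|\le w/8,\qquad \|g_i(p,\zeta)-\nabla f_i(y)\|\le w/8. \tag{4}
$$
The first inequality holds for all $p\in B_{r/8}(y)$. We write $\nu_i=g_i/\|g_i\|$. We also use, for nonzero vectors,
$$
\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\|a\|},\qquad
\Big\|\frac a{\|a\|^2}-\frac{a'}{\|a'\|^2}\Big\|=\frac{\|a-a'\|}{\|a\|\,\|a'\|}. \tag{5}
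$$

**Remark 1.** A smooth change of scale need not make the objective convex. On $M=B_1((0,4))$, the function $f_0(x)=x_1/x_2$ satisfies (A1)–(A3). If $\phi$ is $C^2$ with $\phi'>0$, the Hessian of $\phi\circ f_0$ has determinant $-\phi'(f_0)^2/x_2^4<0$.

## 3 An Accelerated Feasibility Method

The distance to a sublevel set of a quasiconvex function is convex. We show that, close to the set, function values provide a first-order model of this distance. We then run an accelerated method on these distances, with steps short enough for the models to remain valid.

Let $f$ be one of the $f_i$, with the index omitted. Let $t\in\mathbb R$, $y\in M$ and $0<\eta\le\Delta\le r/100$. Put
$$
\omega=\frac\Delta r,\qquad\zeta=\frac\eta{10\kappa},\qquad J=\Big\lceil\frac{\ln(3\Delta/\zeta)}{\ln(1/(13\omega))}\Big\rceil,
$$
$$
N(p,a)=f(p)-t+\langle a,y-p\rangle,\qquad T(p,a)=y-N(p,a)\frac a{\|a\|^2}.
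$$
The procedure $\mathsf{Model}(f,t,y,\Delta,\eta)$ returns an affine function $\ell$.

1. If $|f(y)-t|>2\Delta\|g(y,r/8)\|$, return $\ell=0$.
2. Otherwise set $p^0=y$ and $p^{j+1}=T(p^j,g(p^j,\zeta))$ for $j<J$. Return $\ell(x)=\langle\nu(p^J,\zeta),x-p^J\rangle$.

Step 2 is a finite-difference form of the Hasofer–Lind–Rackwitz–Fiessler iteration for projecting onto a level surface [8, 20]. The next lemma shows that it gives a local inexact oracle in the spirit of [4].

**Lemma 2.** *The procedure is well defined and has cost $O(nJ)$. Let $K=\{x\in\Omega:f(x)\le t\}$ and $w=\|\nabla f(y)\|$. If $\operatorname{dist}(y,K)\le\Delta$, then*
$$
\ell^+(x)\le\operatorname{dist}(x,K)+\eta\qquad\forall\,x\in M, \tag{6}
$$
$$
\operatorname{dist}(x,K)\le\ell^+(x)+\frac Hw\|x-y\|^2+\eta\qquad\forall\,x\in M\cap B_\Delta(y). \tag{7}
$$

*Proof.* Note that (4) applies on $B_{5\Delta}(y)$ and that $H\Delta\le\omega w$.

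Suppose that the procedure stops in Step 1. Then $|f(y)-t|>\frac74\Delta w$, while $f$ is $\frac98w$-Lipschitz on $B_\Delta(y)$. So $f-t$ has constant sign on this ball. If the ball meets $K$, it lies in $K$, and (6)–(7) hold with $\ell=0$.

From now on, $|f(y)-t|\le\frac94\Delta w$.

*The exact iteration.* Let $B=B_{4\Delta}(y)$, $N_*(p)=N(p,\nabla f(p))$ and $T_*(p)=T(p,\nabla f(p))$. For $p\in B$, Taylor's formula gives
$$
|N_*(p)|\le|f(y)-t|+8H\Delta^2\le\tfrac52\Delta w.
$$
Hence $\|T_*(p)-y\|\le3\Delta$. For $p,p'\in B$ and $\|a\|\ge\frac78w$, the identity in (5) yields
$$
\|T_*(p)-T(p',a)\|\le\frac8{7w}|N_*(p)-N(p',a)|+\frac{10\Delta}{3w}\|\nabla f(p)-a\|. \tag{8}
$$
Moreover,
$$
N_*(p)-N_*(p')=\big[f(p)-f(p')-\langle\nabla f(p'),p-p'\rangle\big]+\langle\nabla f(p)-\nabla f(p'),y-p\rangle,
$$
which has modulus at most $8H\Delta\|p-p'\|$. By (8), $T_*$ is a contraction of $B$ with factor $13\omega<\frac12$.

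Let $p$ now denote its fixed point and put $\nu_*=\nabla f(p)/\|\nabla f(p)\|$. Then $\|p-y\|\le3\Delta$ and $y-p$ is parallel to $\nu_*$. Also $\langle\nabla f(p),y-p\rangle=N_*(p)$, which means that $f(p)=t$.

*The exact model.* Let $\ell_*(x)=\langle\nu_*,x-p\rangle$. By (2), $\ell_*\le0$ on $K$, so $\ell_*^+\le\operatorname{dist}(\cdot,K)$.

For $x\in B_\Delta(y)$, let $x_\perp$ be the component of $x-y$ orthogonal to $\nu_*$. Put $c=H\|x_\perp\|^2/w\le\omega\|x_\perp\|$ and $x'=p+x_\perp-c\nu_*$. Then $x'\in B_{5\Delta}(y)$ and
$$
f(x')\le t-\tfrac78wc+\tfrac H2(1+\omega^2)\|x_\perp\|^2\le t .
$$
Thus $x'\in K$, and $x=x'+(\ell_*(x)+c)\nu_*$. If $\ell_*(x)+c\ge0$, then $\operatorname{dist}(x,K)\le\ell_*(x)+c$. Otherwise $x\in K$, because (4) gives $\langle\nabla f,\nu_*\rangle>0$ on $B_{5\Delta}(y)$. So $\ell_*$ satisfies (6)–(7) with $\eta=0$.

*The finite-difference error.* For $p'\in B$, inequality (8) gives
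$$
\|T_*(p')-T(p',g(p',\zeta))\|\le\big(\tfrac{32}7+\tfrac{10}3\big)\omega\zeta\le\zeta/2 .
$$
Therefore all $p^j$ lie in $B$, and $\|p^J-p\|\le3\Delta(13\omega)^J+\zeta\le2\zeta$. It follows that $\|g(p^J,\zeta)-\nabla f(p)\|\le3H\zeta$, and by (5) that $\|\nu(p^J,\zeta)-\nu_*\|\le7\zeta/r$. For $x\in M$ we conclude that
$$
|\ell(x)-\ell_*(x)|\le\frac{7\zeta}r(R+4\Delta)+2\zeta\le10\kappa\zeta=\eta .
$$
This proves (6) and (7). ∎

Now let $X\subset M$ be nonempty, convex and compact, and let $D>0$ satisfy $\operatorname{diam}X\le D\le R$. Given $t\in\mathbb R$, put $t_0=t$, $t_1=\dots=t_m=0$, and $K_i=\{x\in\Omega:f_i(x)\le t_i\}$. We call $(X,t)$ *consistent* if $X\cap K_0\cap\dots\cap K_m\ne\emptyset$.

Lemma 2 requires a starting point close to every $K_i$. We find one by steps of extragradient type [12]. Put
$$
b_0=10^{-4}\,r/\kappa,\qquad\zeta_0=b_0/(10\kappa).
$$
The procedure $\mathsf{Start}$ takes any $x\in X$, makes at most $\lfloor4D^2/b_0^2\rfloor+1$ passes through the following steps, and returns the current $x$.

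1. Put $p_i=x-b_0\nu_i(x,\zeta_0)$ for $i=0,\dots,m$. If $p_i\in K_i$ for all $i$, stop.
2. Otherwise choose $i$ with $p_i\notin K_i$ and replace $x$ by $\Pi_X\big(x-\frac{b_0}2\nu_i(p_i,\zeta_0)\big)$.

**Lemma 3.** *$\mathsf{Start}$ has cost $O(n\kappa^4)$. If $(X,t)$ is consistent, its output satisfies $\operatorname{dist}(x,K_i)\le b_0$ for all $i$.*

*Proof.* The cost follows from $D/b_0\le10^4\kappa^2$. Let $u\in X\cap\bigcap_iK_i$, and consider an update with direction $a=\nu_i(p_i,\zeta_0)$. By (2), (4) and (5),
$$
\langle a,p_i-u\rangle\ge-\frac{16\zeta_0}{7r}(R+b_0)\ge-\frac{b_0}4 .
$$
Both $a$ and $\nu_i(x,\zeta_0)$ are within $\frac14$ of $\nabla f_i(x)/\|\nabla f_i(x)\|$, so $\langle a,x-p_i\rangle\ge\frac78b_0$. Hence $\langle a,x-u\rangle\ge b_0/2$, and the update decreases $\|x-u\|^2$ by at least $b_0^2/4$. There are thus at most $4D^2/b_0^2$ updates, and the procedure stops in Step 1. ∎

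The main loop is the accelerated scheme of Auslender and Teboulle [1], applied to a maximum of affine models as in [18, Section 2.3]. Its step adapts to the local size $w_k$ of $\nabla f_0$. Where $w_k$ is small, the level set may be strongly curved, but a larger distance to it is acceptable. These two effects cancel, which explains why $\kappa$ enters the leading term only through a logarithm.

**Algorithm 1:** $\mathsf{Feas}(X,D,t,\theta)$, with accuracy $\theta>0$.

Let $x^0=z^0$ be the output of $\mathsf{Start}$. For $k=0,1,\dots$:

1. Put $w_k=\|g_0(x^k,r/8)\|$. If $b_kw_k\le\theta/4$, return $x^k$.
2. Put
$$
\tau_k=\min\Big\{\frac12,\sqrt{\frac{b_kw_k}{8HD^2}}\Big\},\quad b_{k+1}=(1-\tau_k)b_k,\quad\Delta_k=\sqrt{\kappa rb_k},\quad\eta_k=\frac{\tau_kb_k^2}{8b_0}.
$$
3. Put $y^k=(1-\tau_k)x^k+\tau_kz^k$ and $\ell_i=\mathsf{Model}(f_i,t_i,y^k,\Delta_k,\eta_k)$ for $i=0,\dots,m$. Define
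$$
\psi_k=\max\{0,\ \ell_0,\ \ell_1/\kappa,\dots,\ell_m/\kappa\}.
$$
4. Put
$$
z^{k+1}=\operatorname*{argmin}_{z\in X}\Big\{\tau_k\psi_k(z)+\frac{b_{k+1}}{2D^2}\|z-z^k\|^2\Big\},\qquad x^{k+1}=(1-\tau_k)x^k+\tau_kz^{k+1}.
$$

**Theorem 1.** *Algorithm 1 always returns a point $x\in X$, at cost*
$$
O\Big(n\Big[\ln(2\kappa)\sqrt{HD^2/\theta}+\kappa^4+\ln(2+LR/\theta)\Big]\Big).
$$
*If $(X,t)$ is consistent, then $f_0(x)\le t+\theta$ and $h(x)\le\kappa^2\theta$.*

*Proof.* All iterates lie in $X$, and (4) gives $\gamma/2\le w_k\le2L$. Since $L/H=\kappa r$, the definitions imply
$$
\eta_k\le\Delta_k\le r/100,\qquad\kappa b_k\le\Delta_k/100,\qquad\tau_kD\le\Delta_k/2. \tag{9}
$$
In particular, the calls to $\mathsf{Model}$ are admissible.

*Accuracy.* Let $u\in X\cap\bigcap_iK_i$ and define
$$
F(x)=\max\Big\{\operatorname{dist}(x,K_0),\ \frac1\kappa\max_{i\ge1}\operatorname{dist}(x,K_i)\Big\},\qquad
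\Phi_k=\frac{F(x^k)}{b_k}+\frac{\|z^k-u\|^2}{2D^2}.
$$
We prove by induction that
$$
\Phi_k\le2-\frac{b_k}{2b_0}. \tag{10}
$$
For $k=0$ this follows from Lemma 3. If (10) holds for $k$, then $F(x^k)\le2b_k$, and (9) gives
$$
\operatorname{dist}(y^k,K_i)\le2\kappa b_k+\tau_kD\le\Delta_k,\qquad\|x^{k+1}-y^k\|=\tau_k\|z^{k+1}-z^k\|\le\Delta_k .
$$
So Lemma 2 applies to every $i$. By (4), $\|\nabla f_0(y^k)\|\ge\frac78\|\nabla f_0(x^k)\|\ge w_k/2$. For $i\ge1$ we have $\kappa\|\nabla f_i(y^k)\|\ge L\ge w_k/2$. Consequently $\psi_k\le F+\eta_k$ on $M$, and
$$
F(x^{k+1})\le\psi_k(x^{k+1})+\frac{2H\tau_k^2}{w_k}\|z^{k+1}-z^k\|^2+\eta_k .
$$
The choice of $\tau_k$ ensures $2H\tau_k^2/w_k\le b_{k+1}/(2D^2)$. Using first the convexity of $\psi_k$, and then the strong convexity of the subproblem in Step 4, we get
$$
\begin{aligned}
F(x^{k+1})&\le(1-\tau_k)\psi_k(x^k)+\tau_k\psi_k(z^{k+1})+\frac{b_{k+1}}{2D^2}\|z^{k+1}-z^k\|^2+\eta_k\\
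&\le(1-\tau_k)\psi_k(x^k)+\tau_k\psi_k(u)+\frac{b_{k+1}}{2D^2}\big(\|z^k-u\|^2-\|z^{k+1}-u\|^2\big)+\eta_k .
\end{aligned}
$$
Here $\psi_k(x^k)\le F(x^k)+\eta_k$ and $\psi_k(u)\le\eta_k$. Dividing by $b_{k+1}=(1-\tau_k)b_k\ge b_k/2$ yields
$$
\Phi_{k+1}\le\Phi_k+\frac{2\eta_k}{b_{k+1}}\le\Phi_k+\frac{b_k-b_{k+1}}{2b_0},
$$
which completes the induction.

At termination, $\operatorname{dist}(x^k,K_0)\le2b_k\le r/8$. By (4), $f_0$ is $\frac97w_k$-Lipschitz on $B_{r/8}(x^k)$. Therefore
$$
f_0(x^k)\le t+\tfrac{18}7b_kw_k\le t+\theta .
$$
Also $b_k\le\theta/(2\gamma)$, so $h(x^k)\le2L\kappa b_k\le\kappa^2\theta$.

*Number of iterations.* Consistency is not used from here on. Group the iterations that reach Step 2 according to the interval $(b/2,b]$ containing $b_k$, where $b=2^{-j}b_0$. Within a group, $b_kw_k\ge\frac14\max\{\theta,\gamma b\}$. Since $b_{k+1}=(1-\tau_k)b_k$, the group contains
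$$
O\Big(1+\sqrt{HD^2/\max\{\theta,\gamma b\}}\Big)
$$
iterations. A nonempty group has $b>\theta/(8L)$. So there are $O(\ln(2+LR/\theta))$ nonempty groups, and $O(\ln(2\kappa))$ of them have $\gamma b\le\theta$. Over the other groups, the square roots form a geometric series. The total is
$$
O\big(\ln(2\kappa)\sqrt{HD^2/\theta}+\ln(2+LR/\theta)\big).
$$

*Cost of the models.* Put $\omega_k=\Delta_k/r\le1/100$. Then
$$
b_k=\omega_k^2r/\kappa,\qquad b_k/b_0=10^4\omega_k^2,\qquad\tau_k\ge\omega_k/(4\kappa^{3/2}).
$$
It follows that $30\kappa\Delta_k/\eta_k\le\kappa^{7/2}\omega_k^{-4}$. Since $13\omega_k\le\omega_k^{2/5}$, the number $J$ at iteration $k$ satisfies
$$
J\le11+\frac{9\ln\kappa}{\ln(1/\omega_k)} .
$$
An iteration with $\omega_k\le1/\kappa$ therefore costs $O(n)$. Every other iteration costs $O(n\ln(2\kappa))$ and has $b_k>r/\kappa^3$ and $\tau_k\ge1/(4\kappa^{5/2})$. There are $O(\kappa^{5/2}\ln(2\kappa))$ of these, so together they cost $O(n\kappa^4)$. Adding the cost of $\mathsf{Start}$ finishes the proof. ∎

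## 4 An Accelerated Finite-Difference Method

Theorem 1 gives a constraint violation of order $\theta$. Without a Slater point, this only places the output within distance of order $\sqrt\theta$ from $Q$. The same square root produces the exponent $1/4$ in [10].

Here we use it to localize the problem. By Lemma 1, a ball of radius of order $\sqrt\theta$ contains a feasible point that respects the current objective level. On such a ball, the ratio $HD^2/\theta$ in Theorem 1 is bounded independently of $\theta$, so the violation can be halved cheaply.

### 4.1 Algorithmic Scheme

The procedure $\mathsf{Test}(t,\theta)$ uses $\theta_j=2^{-j-1}\theta$ and $\rho_j=\sqrt{8\kappa^2\theta_j/\mu}$. It computes $q^0=\mathsf{Feas}(M,R,t,\theta_0)$. Then, for $j=0,1,\dots$, it returns $q^j$ if $\rho_j\le\delta$, and otherwise computes
$$
q^{j+1}=\mathsf{Feas}\big(M\cap B_{\rho_j}(q^j),\ \min\{R,2\rho_j\},\ t+\theta_0+\dots+\theta_j,\ \theta_{j+1}\big).
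$$

The unknown level $f^*$ is handled by an inexact form of the usual bisection for quasiconvex problems [2, Section 4.2.5].

**Algorithm 2.**

1. Take any $x^0\in M$. Put $\underline t=f_0(x^0)-LR$, $W=3LR$ and $\hat x=\mathsf{Test}(f_0(x^0)+LR,\,LR)$.
2. If $W\le\varepsilon$, return $\hat x$.
3. Compute $q=\mathsf{Test}(\underline t+W/3,\,W/3)$. If $f_0(q)\le\underline t+2W/3$ and $h(q)\le\mu\delta^2/8$, replace $\hat x$ by $q$. Otherwise replace $\underline t$ by $\underline t+W/3$.
4. Replace $W$ by $2W/3$ and go to Step 2.

### 4.2 Convergence Result

**Theorem 2.** *Assume (A1)–(A3), with the constants normalized as in Section 2. Let $0<L\delta\le\varepsilon\le LR$ and $\Lambda=\ln\frac{3\kappa HR}{\mu\delta}$. Algorithm 2 returns an $(\varepsilon,\delta)$-solution at cost at most*
$$
C\,n\left[\ln(2\kappa)\sqrt{\frac{HR^2}\varepsilon}+\Big(\kappa^4+\kappa\sqrt{H/\mu}\Big)\Lambda^3\right], \tag{11}
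$$
*where $C$ is an absolute constant.*

*In particular, there are $c,k_0>0$, depending only on $\kappa$ and $H/\mu$, such that for every $k\ge k_0n$ the algorithm can be run at cost at most $k$ to obtain*
$$
|f_0(\hat x)-f^*|\le4C^2\ln^2(2\kappa)\,\frac{HR^2n^2}{k^2},\qquad
\operatorname{dist}(\hat x,Q)\le R\,e^{-c(k/n)^{1/3}}. \tag{12}
$$

*Proof.* Consider $\mathsf{Test}(t,\theta)$ with $t\ge f^*$. We claim that
$$
f_0(q^j)\le t+\theta_0+\dots+\theta_j,\qquad h(q^j)\le\kappa^2\theta_j=\mu\rho_j^2/8 .
$$
The pair $(M,t)$ is consistent, so Theorem 1 gives the claim for $j=0$. If it holds for $j$, Lemma 1 provides $u\in Q\cap B_{\rho_j}(q^j)$ with $f_0(u)\le t+\theta_0+\dots+\theta_j$. The next call is then consistent, and Theorem 1 gives the claim for $j+1$. Hence the output $q$ satisfies
$$
t\ge f^*\ \Longrightarrow\ f_0(q)\le t+\theta\ \text{ and }\ h(q)\le\mu\delta^2/8. \tag{13}
$$

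At every visit to Step 2 of Algorithm 2,
$$
\underline t\le f^*,\qquad f_0(\hat x)\le\underline t+W,\qquad h(\hat x)\le\mu\delta^2/8 .
$$
Initially this follows from (13) and $|f_0(x^0)-f^*|\le LR$. Accepting $q$ preserves it by the acceptance rule. If $q$ is rejected, (13) shows that $\underline t+W/3<f^*$, and the update leaves $\underline t+W$ unchanged. At termination $\hat x$ satisfies (3), so it is an $(\varepsilon,\delta)$-solution.

We now bound the cost. The accuracies passed to $\mathsf{Test}$ are $LR,\ LR,\ \frac23LR,\ \frac49LR,\dots$, and all exceed $\varepsilon/3$. Moreover,
$$
\frac{LR}\varepsilon\le\frac R\delta,\qquad\frac{LR}{\mu\delta^2}\le\kappa\,\frac H\mu\Big(\frac R\delta\Big)^2 .
$$
Thus there are $O(\Lambda)$ calls to $\mathsf{Test}$, each making $O(\Lambda)$ calls to $\mathsf{Feas}$. Every accuracy passed to $\mathsf{Feas}$ is at least $\min\{\varepsilon/6,\ \mu\delta^2/(16\kappa^2)\}$. The last two terms in Theorem 1 therefore contribute $O(n\Lambda^2(\kappa^4+\Lambda))$ in total.

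It remains to sum the first term in Theorem 1. Over the initial calls of all the tests, it forms a geometric series with sum $O\big(n\ln(2\kappa)\sqrt{HR^2/\varepsilon}\big)$. In every other call,
$$
\frac{HD^2}{\theta_{j+1}}\le\frac{4H\rho_j^2}{\theta_{j+1}}=64\kappa^2\frac H\mu .
$$
As $\ln(2\kappa)\le\Lambda$, these calls contribute $O\big(n\kappa\sqrt{H/\mu}\,\Lambda^3\big)$. This proves (11).

Finally, take for $\varepsilon$ and $\delta$ the right-hand sides in (12). The first term of (11) equals $k/2$, and $\Lambda=\ln(3\kappa H/\mu)+c(k/n)^{1/3}$. If $c$ is small enough and $k/n$ is large enough, in terms of $\kappa$ and $H/\mu$, the second term is at most $k/2$. Since $1\le L/(HR)\le\kappa$, the condition $L\delta\le\varepsilon\le LR$ also holds for such large $k/n$. ∎

For optimality we use the following result of Dorn et al. [5, Theorem 2.1]. Let $0<\varepsilon\le H\varrho^2/32$. Suppose that a randomized method with a fixed budget of exact values finds, with probability at least $2/3$, an $\varepsilon$-minimizer of every convex function on $\mathbb R^d$ that has an $H$-Lipschitz gradient and a minimizer in $B_\varrho(0)$. Then its budget is at least $\frac d{4096}\min\{d,\sqrt{H\varrho^2/\varepsilon}\}$.

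**Theorem 3.** *Let $n\ge2$, $\gamma\le HR$, $L\ge3HR$, $\mu\le H$ and $\varepsilon\le HR^2/128$. Suppose that a randomized method finds an $(\varepsilon,\delta)$-solution of every problem satisfying (A1)–(A3) with probability at least $2/3$. Then its worst-case cost is at least*
$$
\frac{n-1}{4096}\min\Big\{n-1,\ \frac12\sqrt{HR^2/\varepsilon}\Big\}.
$$

*Proof.* Let $\varphi$ be a function as in the cited result, with $d=n-1$ and $\varrho=R/2$. For $(z,s)\in\mathbb R^{n-1}\times\mathbb R$, put
$$
M=B_{R/2}(0)\times\{0\},\qquad f_0(z,s)=\varphi(z)+HRs,\qquad f_1(z,s)=\tfrac H2\big(\|z\|^2+(s+R)^2-2R^2\big).
$$
The function $f_0$ is convex, and $f_1$ is strongly convex with modulus $H$. Both gradients are $H$-Lipschitz, with norm at least $HR$ on $M$ and at most $3HR$ on $\Omega$. So (A1)–(A3) hold. Since $Q=M$ and $f^*=\min\varphi$, an $(\varepsilon,\delta)$-solution gives an $\varepsilon$-minimizer of $\varphi$. Each value of $f_0$ requires one value of $\varphi$, and the cited bound applies. ∎

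**Remark 2 (Sharpness).** Fix $\kappa$ and $H/\mu$ in the setting of Theorem 3, and take $\delta=\varepsilon/L$. For $HR^2/n^2\le\varepsilon\le HR^2/128$, Theorems 2 and 3 show that the optimal cost has exact order $n\sqrt{HR^2/\varepsilon}$. We claim no optimality for smaller $\varepsilon$, which is the natural range of cutting-plane methods [16]. Nor do we claim that the dependence on $\kappa$ is sharp.

**Remark 3 (Work per step).** The bound (11) counts evaluations. Step 4 of Algorithm 1 solves an explicit strongly convex problem with $m+2$ affine pieces, over $M$ or its intersection with a ball. It needs no evaluations, but it may take more arithmetic than the projection onto $M$ used in [10].

## 5 A Stochastic Finite-Difference Method for Nonsmooth Problems

We now discard (A2) and (A3). A plateau of the objective gives no local information, so we keep one qualitative condition.

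- **(A4)** For a known $\sigma_0\in(0,R/2]$, no point $y$ with $\operatorname{dist}(y,M)\le\sigma_0$ and $f_0(y)>f^*$ is a local maximizer of $f_0$.

This holds for every convex or strongly quasiconvex objective. It also follows from (A2)–(A3), with $\sigma_0=r/2$. Our cost bound does not depend on $\sigma_0$. No such condition is needed for the constraints: the maximum $h$ satisfies (1), so it has no local maximizer in the interior of $\Omega$.

We use only the sign of a finite difference, as Saha, Koren and Mansour [21] do for smooth convex functions. A random perturbation of the base point takes the place of smoothness; compare the double smoothing of Duchi et al. [3] for convex functions.

**Lemma 4.** *Let $f$ be quasiconvex and $L$-Lipschitz on $\Omega$. Let $x,u\in M$ and $0<s\le R$ satisfy $f(x)>f(u)+Ls$. Suppose that $f$ has no local maximizer in $B_\sigma(x)$, where $0<\sigma\le s/4$, and put $\alpha=\sigma s/(32Rn^{3/2})$.*

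*Let $y$ and $\xi$ be independent and uniform on $B_\sigma(x)$ and on the unit sphere, respectively. Put $\chi=1$ if $f(y+\alpha\xi)>f(y)$, and $\chi=-1$ otherwise. Then*
$$
\mathbb E\,\langle\chi\xi,x-u\rangle\ge\frac s{4\sqrt n}.
$$

*Proof.* Fix $y$. It is a boundary point of the convex set $S=\{z\in\Omega:f(z)\le f(y)\}$, so some unit vector $\nu$ satisfies $\langle\nu,z-y\rangle\le0$ on $S$. Since $f(y)>f(u)+\frac34Ls$, the point $u+\frac34s\nu$ lies in $S$. Hence $\langle\nu,x-u\rangle\ge\frac34s-\sigma\ge s/2$.

By rotational symmetry, $\mathbb E[\operatorname{sign}\langle\nu,\xi\rangle\,\xi]=\mathbb E|\xi_1|\,\nu$. Hölder's inequality, with $\mathbb E\xi_1^2=1/n$ and $\mathbb E\xi_1^4\le3/n^2$, gives $\mathbb E|\xi_1|\ge1/\sqrt{3n}$.

If $\langle\nu,\xi\rangle>0$, then $y+\alpha\xi\notin S$ and $\chi=1$. So, given $y$, the probability that $\chi\ne\operatorname{sign}\langle\nu,\xi\rangle$ equals $\mathbb P(\chi=1\mid y)-\frac12$. It follows that
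$$
\mathbb E[\langle\chi\xi,x-u\rangle\mid y]\ge\frac s{2\sqrt{3n}}-R\,\big(2\,\mathbb P(\chi=1\mid y)-1\big). \tag{14}
$$

Now let $(y',\xi')=(y+\alpha\xi,-\xi)$. The direction $\xi'$ is uniform. Given $\xi'$, the point $y'$ is uniform on a ball of radius $\sigma$ that contains $B_{\sigma-\alpha}(x)$. The laws of $(y,\xi)$ and $(y',\xi')$ thus differ in total variation by at most $1-(1-\alpha/\sigma)^n\le n\alpha/\sigma$.

The event $f(y'+\alpha\xi')>f(y')$ implies $\chi=-1$. Hence $\mathbb P(\chi=1)\le\mathbb P(\chi=-1)+n\alpha/\sigma$. Averaging (14) gives the lower bound $\big(\frac1{2\sqrt3}-\frac1{32}\big)\frac s{\sqrt n}\ge\frac s{4\sqrt n}$. ∎

We insert this direction into the switching rule of [19, 10]. Let $X\subset M$ be nonempty, convex and compact with diameter at most $D$, let $0<v\le LR$, and let $N$ be a positive integer.

**Algorithm 3:** $\mathsf{Switch}(X,D,v,N)$.

1. Put $s=v/L$, $\sigma=\min\{\sigma_0,s/4\}$ and $\lambda=s/(4\sqrt n)$. Take any $x^0\in X$.
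2. For $0\le k<N\lceil2D^2/\lambda^2\rceil$, let $f=h$ if $h(x^k)>v$, and $f=f_0$ otherwise. Draw $\chi_k,\xi_k$ as in Lemma 4 for $f$ at $x^k$, and put $x^{k+1}=\Pi_X(x^k-\lambda\chi_k\xi_k)$.
3. Among the iterates with $h(x^k)\le v$, return one with the least value of $f_0$. If there is none, return $x^0$.

The restarts follow the pattern of Section 4. Given $\beta\in(0,1)$, put $N=\lceil\log_2(2/\beta)\rceil$, $v_j=2^{-j-1}\varepsilon$ and $\rho_j=\sqrt{8v_j/\mu}$. Let $I\ge0$ be the first index with $\rho_I\le\delta$. Compute $q^0=\mathsf{Switch}(M,R,v_0,N)$ and
$$
q^j=\mathsf{Switch}\big(M\cap B_{\rho_{j-1}}(q^{j-1}),\ 2\rho_{j-1},\ v_j,\ N+1+I-j\big),\qquad j=1,\dots,I .
$$

**Theorem 4.** *Assume (A1) and (A4), and let $0<L\delta\le\varepsilon\le LR$. With probability at least $1-\beta$, the point $q^I$ is an $(\varepsilon,\delta)$-solution. The cost is*
$$
O\left(n\Big[\frac{L^2R^2}{\varepsilon^2}+\frac{L^2}{\mu^2\delta^2}\Big]\ln\frac2\beta\right).
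$$

*Proof.* Consider a call $\mathsf{Switch}(X,D,v,N')$ and a point $u\in X\cap Q$. Call $x$ *good* if $h(x)\le v$ and $f_0(x)\le f_0(u)+v$. If some iterate is good, so is the output.

Suppose that $x^k$ is not good. The selected function then satisfies $f(x^k)>f(u)+Ls$. It has no local maximizer in $B_\sigma(x^k)$; for $f=f_0$ this follows from (A4), since $f_0>f_0(u)\ge f^*$ on that ball. By Lemma 4,
$$
\mathbb E\big[\|x^{k+1}-u\|^2\mid x^0,\dots,x^k\big]\le\|x^k-u\|^2-\lambda^2 .
$$
Summing up to the first good index shows that this index has expectation at most $D^2/\lambda^2$, from any starting point in $X$. By Markov's inequality, each block of $\lceil2D^2/\lambda^2\rceil$ steps meets a good point with conditional probability at least $\frac12$. The output is therefore good with probability at least $1-2^{-N'}$.

Apply this with $u=x^*$ at stage $0$. At stage $j\ge1$, if the earlier stages succeeded, apply it with the point that Lemma 1 associates with $q^{j-1}$. The total failure probability is at most
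$$
2^{-N}+\sum_{j=1}^I2^{-(N+1+I-j)}\le\beta .
$$
If no stage fails, induction gives $h(q^j)\le v_j$ and $f_0(q^j)\le f^*+v_0+\dots+v_j$. So $q^I$ satisfies (3).

Each step evaluates each function at most three times. Stage $0$ has $O(NnL^2R^2/\varepsilon^2)$ steps. At stage $j\ge1$,
$$
\frac{2D^2}{\lambda^2}=\frac{2048\,nL^2}{\mu v_j}.
$$
Applying (1) at the midpoint of a diameter of $M$ gives $\mu\le4L/R$. The displayed number is thus at least $1$, and rounding it up at most doubles it. Since $v_j>2^{I-j}\mu\delta^2/16$, these stages together cost
$$
O\Big(\frac{nL^2}{\mu^2\delta^2}\sum_{l\ge0}2^{-l}(N+1+l)\Big)=O\Big(\frac{NnL^2}{\mu^2\delta^2}\Big).
$$
∎

**Remark 4 (Sharpness).** For fixed $L,R,\mu,\beta$, Theorem 4 bounds both errors by a constant times $\sqrt{n/k}$. Take $M=B_{R/2}(0)$ and the inactive constraint $f_1(x)=\frac L{4R}(\|x\|^2-R^2)$, for which $\mu=L/(2R)$. Every convex $L$-Lipschitz objective is then admissible. With $\delta=\varepsilon/L$ and $\beta=1/3$, the cost is $O(nS)$, where $S=(LR/2\varepsilon)^2$. By [5, Theorem 3.3], which builds on [24], order $nS/\ln S$ values are necessary for these convex problems when $S\le n$ and $S$ exceeds an absolute constant. In that range Theorem 4 is optimal up to one logarithm.
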